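# A Riemannian Bundle Method with Unconditional Convergence and Optimal Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We present a bundle method for lower semi-continuous, geodesically convex functions on complete Riemannian manifolds. Its serious iterates converge to a minimizer whenever one exists. Compared with the convergence theorem of Bergmann, Herzog and Jasa, we need no curvature bounds, no bounded domain, no interior minimizer, and no hypothesis on the accumulation points of the iterates. The objective is accessed in the same way. For Lipschitz objectives, the method finds an $\varepsilon$-minimizer with $O(\varepsilon^{-2})$ oracle calls, where the best previous bound for a Riemannian bundle method was $O(\varepsilon^{-5})$. On hyperbolic space our bound is optimal in both accuracy and curvature. Under Hölder growth we obtain the optimal order for every exponent.

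## 1 Introduction

Geometric medians and total variation models for manifold-valued data lead to problems of the form

$$\text{minimize } f(p),\qquad p\in\mathcal M,$$

with a Riemannian manifold $\mathcal M$ and a non-smooth, geodesically convex function $f$. The value $+\infty$ is allowed, so the problem may contain a convex constraint.

In Euclidean space, bundle methods are a standard tool for such problems, and their complexity is well understood [Ki, DG]. On manifolds, more is known about the subgradient method. Its convergence has been studied under lower curvature bounds [FO, BCLM], and its complexity bound [ZS] was recently shown to be optimal on hyperbolic space [Cr, Wu]. Riemannian bundle methods for non-convex objectives, with stationary accumulation points, appear in [HNP, TXHJ].

Bergmann, Herzog and Jasa [BHJ] introduced the Riemannian convex bundle method (RCBM). Their main theorem states that its serious iterates converge to a minimizer under four hypotheses beyond convexity:

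1. The sectional curvature on $\operatorname{dom}f$ lies between known constants $\omega\le\Omega$.
2. Outside the flat case, $\operatorname{dom}f$ has a known finite diameter, which is below $\pi/\sqrt\Omega$ if $\Omega>0$.
3. There is a minimizer in the interior of $\operatorname{dom}f$.
4. The serious iterates do not accumulate at the boundary of $\operatorname{dom}f$.

The theorem also presupposes that a backtracking loop in the null steps terminates, and it gives no rate.

The strongest subsequent result we know of is due to Díaz, Grimmer and McPherson [DGM]. They treat Lipschitz functions with bounded sublevel sets on Hadamard manifolds with a known lower curvature bound. Their proximal bundle method uses retractions and vector transports and needs $O(\varepsilon^{-5})$ oracle calls. Under Hölder growth of order $\alpha$, and given the current objective gap, it attains the optimal order for $\alpha\le4/3$ and needs $O(\varepsilon^{-(5-6/\alpha)})$ calls for larger $\alpha$. They leave open the optimal order for $\alpha>4/3$, the need for bounded sublevel sets, and the extension beyond Hadamard manifolds.

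### Contributions

We remove hypotheses 1–4 and prove that all inner loops terminate. The RCBM has to be modified for this, since it can loop forever or converge to a non-optimal boundary point (Section 7). For the modified method we also settle the three points left open in [DGM].

Both [BHJ] and [DGM] set up their subproblem at the serious iterate, so even the newest subgradient carries a transport error. We set it up at the latest *trial point*, and we store the aggregated information as a squared distance function centered there. The newest subgradient and the aggregate then need no transport.

In summary, we

- prove that every cycle of null steps is finite, even if subgradients are unbounded near the boundary (Lemma 5.4);
- prove that the serious iterates converge to a minimizer whenever one exists, with no geometric constant as input (Theorem 5.6);
- construct feasible steps from the membership test for $\operatorname{int}\operatorname{dom}f$ that the RCBM already uses (Proposition 3.3);
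- prove optimal complexity bounds with and without growth (Corollaries 6.2 and 6.3).

Like [DGM], we allow retractions and vector transports. Unlike that work, we also evaluate distances and approximate logarithms.

Several ingredients are borrowed. The correction of transported subgradients comes from [BHJ]. Averaging quadratic minorants is a Euclidean technique [DFR], which we combine with a comparison inequality of the type used in [ZS]. The count of null steps follows the pattern of [Ki, DG]. Target levels with a distance test come from [GK, KLL], and restarts with a growing radius from stochastic approximation [Ch].

### Organization

Section 2 fixes notation. Section 3 derives the model, and Section 4 states the algorithm. Sections 5 and 6 establish convergence and complexity. Section 7 gives two examples concerning the RCBM, and Section 8 concludes. Two geometric proofs are given in the appendices.

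## 2 Preliminaries

Let $\mathcal M$ be a complete, connected Riemannian manifold of dimension $n$ with distance $d$; see [Le] for background. Open and closed balls are denoted by $B(p,r)$ and $\bar B(p,r)$. If the minimal geodesic from $x$ to $q$, parametrized on $[0,1]$, is unique, then $\log_xq$ is its initial velocity and $P_{q\leftarrow x}$ is parallel transport along it. We write $a_+=\max\{a,0\}$.

A set $C$ is *strongly convex* if any two of its points are joined by exactly one minimal geodesic, and this geodesic stays in $C$. Limits of minimal geodesics are minimal. Hence a minimal geodesic between two points of the closure $\bar C$ stays in $\bar C$ whenever it is unique. Now let $y^*$ be a point of $\bar C$ nearest to $y$, let $z\in C$, and suppose that $y$ and $z$ lie within the injectivity radius of $y^*$. The first variation formula gives

$$\langle\log_{y^*}y,\log_{y^*}z\rangle\le0. \tag{2.1}$$

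A function $f$ with strongly convex domain $C$ is *geodesically convex* if it is convex along the minimal geodesics in $C$. We write $X\in\partial f(q)$ if

$$f(z)\ge f(q)+\langle X,\log_qz\rangle\qquad\text{for all }z\in C.$$

On the interior of $C$, such a function is continuous and has subgradients [Ud].

## 3 Approximation of the Proximal Objective

We keep only the first three standing assumptions of [BHJ].

**Assumption 3.1.** The manifold $\mathcal M$ is complete and finite-dimensional. The function $f\colon\mathcal M\to\mathbb R\cup\{+\infty\}$ is lower semi-continuous. Its domain $C$ is strongly convex with nonempty interior $U$, and $f$ is geodesically convex on $C$.

Put $f_*=\inf f$ and $S=\operatorname{argmin}f$. By lower semi-continuity, $S$ is closed and $f$ is bounded below on bounded sets. An *oracle call* at $q\in U$ returns $f(q)$ and an arbitrary element of $\partial f(q)$.

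The method uses substitutes for $\exp$, $\log$ and $P$.

**Definition 3.2.** Maps $\mathcal R_q\colon T_q\mathcal M\to U$, $\mathcal L_q\colon U\to T_q\mathcal M$ and linear maps $\mathcal T_{q\leftarrow x}\colon T_x\mathcal M\to T_q\mathcal M$, for $q,x\in U$, are *admissible* if $\|\mathcal L_qx\|\le d(q,x)$ and the following holds. For every bounded $K\subseteq U$ there is $c>0$ such that, whenever $q,x\in K$, $d(q,x)\le1/c$ and $\|v\|\le1/c$,

$$d(\mathcal R_qv,y^*)\le c\|v\|^2,\quad \|\mathcal L_qx-\log_qx\|\le c\,d^2(q,x),\quad \|\mathcal T_{q\leftarrow x}-P_{q\leftarrow x}\|\le c\,d(q,x). \tag{3.1}$$

Here $y^*$ is some point of $\bar C$ nearest to $\exp_qv$.

One can always take $\mathcal L=\log$ and $\mathcal T=P$. If $C=\mathcal M$, then $\mathcal R$ can be $\exp$ or any smooth retraction. For a general domain no projection is needed, by the following result, proved in Appendix B.

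**Proposition 3.3.** *Given $\exp$, $\log$, a point of $U$ and a membership test for $U$, an admissible map $\mathcal R$ can be evaluated deterministically. For $v\neq0$, the number of tests and operations needed for $\mathcal R_qv$ is polynomial in $n$ and $\log(2+1/\|v\|)$.*

Fix admissible maps and any $\rho\in(0,1]$. This free parameter replaces the curvature constant $\varrho$ of [BHJ]. Curvature enters the analysis only through the scale at which the following inequalities hold.

**Definition 3.4.** A radius $r>0$ is *regular at* $p\in U$ if

$$d^2(z,\mathcal R_qv)\le\|u-v\|^2+\|v\|^2, \tag{G1}$$

$$d^2(z,p)\ge\|u\|^2-2\langle u,\mathcal L_qp\rangle, \tag{G2}$$

$$\langle X,\log_xz\rangle\ge\langle X,\mathcal L_xq\rangle+\langle\mathcal T_{q\leftarrow x}X,u\rangle-\rho\|X\|\,d(x,q) \tag{G3}$$

for all $z\in C\cap\bar B(p,r)$, $q,x\in U\cap\bar B(p,2r)$, $X\in T_x\mathcal M$ and $v\in T_q\mathcal M$ with $\|v\|\le r$, where $u=\log_qz$. It is regular *on* a set if it is regular at each point of that set.

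Every radius smaller than a regular one is regular. The next lemma is proved in Appendix A.

**Lemma 3.5.** *Suppose that on $B(p,11r)$ the sectional curvature lies in $[-\kappa,\kappa]$ and the injectivity radius is at least $10r$, and that (3.1) holds on $U\cap B(p,11r)$ with constant $c$. If $100\kappa r^2\le\rho$ and $20cr\le\rho$, then $r$ is regular at $p$. In particular, every bounded subset of $U$ has a regular radius.*

Consider a serious iterate $p$, a trial point $q$, a proximal parameter $t>0$ and a number $\ell$. We regard $\ell+d^2(\cdot,q)/(2t)$ as a lower model of the proximal objective $f+d^2(\cdot,p)/(2t)$. Given finitely many points $x_j\in U$ with $X_j\in\partial f(x_j)$, set

$$w=\mathcal L_qp,\qquad g_j=\mathcal T_{q\leftarrow x_j}X_j,\qquad b_j=f(x_j)+\langle X_j,\mathcal L_{x_j}q\rangle-\rho\|X_j\|\,d(x_j,q),$$

and $v(\lambda)=\sum_j\lambda_j(w-tg_j)$. Our subproblem is the concave quadratic program

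$$\text{maximize}\quad\Phi(\lambda)=\sum_j\lambda_j(b_j-\ell)-\frac1t\|v(\lambda)\|^2\quad\text{subject to}\quad\lambda\ge0,\quad\sum_j\lambda_j\le1. \tag{P}$$

The remaining weight $1-\sum_j\lambda_j$ belongs to the old model. The next result shows that moving the center by $v(\lambda)$ allows the model to be raised by $\Phi(\lambda)$.

**Theorem 3.6.** *Let $r$ be regular at $p$, and let $q$ and all $x_j$ lie in $U\cap\bar B(p,2r)$. Suppose that $z\in C\cap\bar B(p,r)$ and a number $F\ge f(z)$ satisfy*

$$d^2(z,q)+2t\ell\le d^2(z,p)+2tF. \tag{3.2}$$

*Then, for every feasible $\lambda$, with $u=\log_qz$ and $v=v(\lambda)$,*

$$\|u-v\|^2+\|v\|^2+2t\big(\ell+\Phi(\lambda)\big)\le d^2(z,p)+2tF. \tag{3.3}$$

*Proof.* The subgradient inequality and (G3) give $F\ge b_j+\langle g_j,u\rangle$. Together with (G2), this yields

$$\|u\|^2-2\langle u,w-tg_j\rangle+2tb_j\le d^2(z,p)+2tF.$$

Combine these inequalities, with weights $\lambda_j$, and (3.2), with weight $1-\sum_j\lambda_j$. The resulting left-hand side is

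$$\|u\|^2-2\langle u,v\rangle+2t\ell+2t\sum_j\lambda_j(b_j-\ell),$$

which equals the left-hand side of (3.3). ∎

## 4 Presentation of the Method

Fix a descent parameter $m\in(0,\frac12]$ and a maximal bundle size $N\ge1$. A *cycle* performs null steps near $p$ in search of a decrease proportional to a target $\Gamma$.

**Algorithm 1: $\mathrm{Cycle}(p,\Gamma,s)$.** Set $t=2s^2/\Gamma$, $q_0=p$ and $\ell_0=f(p)-\Gamma$. For $k=0,1,\dots$:

1. Call the oracle at $q_k$ to obtain $f(q_k)$ and a subgradient $Y_k$. If $f(q_k)\le f(p)-m\Gamma$, return $q_k$ (*serious step*).
2. Choose a bundle of pairs $(x_j,X_j)$ among the last $N$ oracle calls. It must contain $(q_k,Y_k)$ and satisfy $d(x_j,p)\le2s$ for all $j$.
3. Compute a solution $\lambda$ of (P) for $q=q_k$ and $\ell=\ell_k$. Set $v_k=v(\lambda)$, $\Phi_k=\Phi(\lambda)$ and $\ell_{k+1}=\ell_k+\Phi_k$.
4. If $\ell_{k+1}>\ell_0+\Gamma/4$, return *failure*.
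5. Set $q_{k+1}=\mathcal R_{q_k}v_k$. If $d(q_{k+1},p)>2s$, return *failure*.

**Algorithm 2: the bundle method.** The input is $p^0\in U$, a radius $D\in(0,\infty]$, and positive sequences $(\Gamma_i)$ and $(s_i)$. Set $p=p^0$. For $i=0,1,\dots$, perform *phase* $i$:

1. Run $\mathrm{Cycle}(p,\Gamma_i,s_i)$. If it fails, end the phase. Otherwise replace $p$ by the returned point.
2. If $d(p,p^0)>D$, set $p=p^0$, double $D$, and end the phase (*restart*). Otherwise go to step 1.

We record $p$ after every cycle and every restart. The resulting points $p^0,p^1,\dots$ are the *serious iterates*. Between restarts their objective values do not increase. A choice that works for every problem is $D=1$, $s_i=1/(i+1)$ and $\Gamma_i=2^{-i}s_i$.

## 5 Convergence of the Method

We first study a single cycle. The following estimate requires no regularity.

**Lemma 5.1.** *In every execution of step 3 of Algorithm 1,*

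$$\Phi_k\ge\frac{\|v_k\|^2}{t}\qquad\text{and}\qquad\Phi_k\ge\frac{\Gamma}{128\,(1+s\|Y_k\|/\Gamma)^2}.$$

*If step 5 is reached, then $\|v_k\|\le s$. If all $\|Y_k\|\le G$, the cycle makes at most $33(1+sG/\Gamma)^2$ oracle calls.*

*Proof.* The function $\tau\mapsto\Phi(\tau\lambda)$ attains its maximum over $[0,1]$ at $1$. Hence $\sum_j\lambda_j(b_j-\ell_k)\ge2\|v_k\|^2/t$, which is the first inequality.

For the newest pair, $g_j=Y_k$ and

$$b_j=f(q_k)>\ell_0+\Gamma/2\ge\ell_k+\Gamma/4.$$

Moreover, $\|w-tY_k\|\le H:=2s(1+s\|Y_k\|/\Gamma)$. Give this pair the weight $\tau=t\Gamma/(8H^2)\le1/16$ and all others the weight zero. Then

$$\Phi_k\ge\frac{\tau\Gamma}4-\frac{\tau^2H^2}t=\frac{t\Gamma^2}{64H^2},$$

which is the second inequality.

Over the iterations that reach step 5, the $\Phi_k$ sum to at most $\Gamma/4$. In these iterations, therefore, $\|v_k\|^2\le t\Gamma/4\le s^2$. If all $\|Y_k\|\le G$, there are at most $32(1+sG/\Gamma)^2$ such iterations, and at most one further iteration. ∎

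Convexity turns the local model into information about points at any distance.

**Lemma 5.2.** *Let $r\ge s$ be regular at $p$, let $z\in C$, and put $\Delta=f(p)-f(z)$ and $E(x)=\max\{d(z,x),r\}$.*

1. *If $\mathrm{Cycle}(p,\Gamma,s)$ fails, then $\Delta<\Gamma\max\{1,d(z,p)/s\}$.*
2. *If it returns $p^+$ and $\Delta\ge0$, then $E(p^+)\le E(p)+2s^2/r$. If in addition $\Delta\ge\Gamma E(p)/r$, then $E(p^+)\le E(p)$.*

*Proof.* Let $z'\in C\cap\bar B(p,r)$. We claim that, whenever $q_k$ is defined,

$$d^2(z',q_k)+2t(\ell_k-\ell_0)\le d^2(z',p)+2t\,(f(z')-\ell_0)_+. \tag{5.1}$$

This is clear for $k=0$. The induction step is Theorem 3.6 with $F=\max\{f(z'),\ell_0\}$, followed by (G1), which applies because $\|v_k\|\le s\le r$.

(1) Suppose the inequality is false. Let $z'$ lie on the geodesic from $p$ to $z$, at distance $\min\{s,d(z,p)\}$ from $p$. By convexity, $f(z')\le\ell_0$. If the cycle fails in step 4, then (3.3) gives

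$$s^2\ge d^2(z',p)\ge2t(\ell_{k+1}-\ell_0)>t\Gamma/2=s^2,$$

a contradiction. It cannot fail in step 5 either, because (5.1) gives $d(z',q_{k+1})\le s$ and hence $d(p,q_{k+1})\le2s$.

(2) Now take $z'$ on the same geodesic at distance $\min\{r,d(z,p)\}$ from $p$. Then

$$d(z,z')=E(p)-r,\qquad f(z')-\ell_0\le\Gamma-\Delta r/E(p).$$

By (5.1), $d^2(z',p^+)\le r^2+2t\Gamma=r^2+4s^2$, so $d(z',p^+)\le r+2s^2/r$. If $\Delta\ge\Gamma E(p)/r$, then (5.1) gives $d(z',p^+)\le r$. Both claims follow from the triangle inequality. ∎

Subgradients may be unbounded near the boundary of $C$, so Lemma 5.1 alone does not show that cycles end. We need a cone property of the domain. Fix a ball $B_0=B(p^0,a)$ with closure in $U$, and let $W(q)=\log_qp^0$ for $q\in C$.

**Lemma 5.3.** *For every bounded $K\subseteq C$ there is $\theta>0$ such that $W(q)+e\in\log_q(B_0)$ for all $q\in K$ and $\|e\|\le\theta$. Moreover, the vector field $W$ extends continuously to $\bar C$.*

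*Proof.* The exponential map is uniformly continuous on compact sets. So there is $\theta>0$ with $y(e):=\exp_q(W(q)+e)\in B_0$ for all $q\in K$ and $\|e\|\le\theta$.

The map $\log_q$ is injective on $B_0$, and it is continuous there by uniqueness of minimal geodesics. By invariance of domain, $\log_q(B_0)$ is open. Thus the set of $e$ with $W(q)+e\in\log_q(B_0)$ is relatively open in the closed $\theta$-ball. It is also closed, since it is described by $\log_qy(e)=W(q)+e$. It contains $0$, so it is the whole ball.

Let $q_i\in C$ satisfy $q_i\to x$ and $W(q_i)\to w$. By the first part, there is $\tau>0$ such that the geodesics with initial velocities $(1+\tau)W(q_i)$ are minimal on $[0,1]$. Their limit is minimal as well. The geodesic from $x$ with velocity $w$ therefore remains minimal beyond $p^0$, which makes it the only minimal geodesic from $x$ to $p^0$. Hence $w$ depends only on $x$. Since $W$ is bounded on bounded sets, it extends continuously. ∎

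**Lemma 5.4.** *For all $p\in U$ and $\Gamma,s>0$, $\mathrm{Cycle}(p,\Gamma,s)$ terminates.*

*Proof.* Suppose it does not. We show that the trial points then converge to a point $x$ from a direction that points out of $C$, which is impossible.

All $q_k$ lie in $K=U\cap\bar B(p,2s)$. Let $\theta$ be given by Lemma 5.3 for $K$, and let $r\le\theta/4$ be regular on $K$. Below, $k$ is large and (G1) is always used with center $q_k$.

Since $\sum_k\Phi_k\le\Gamma/4$, Lemma 5.1 gives $\|v_k\|\to0$ and $\|Y_k\|\to\infty$. By (G1) with $z=q_k$,

$$d(q_k,q_{k+1})\le\sqrt2\,\|v_k\|\to0.$$

The bundle is drawn from the last $N$ calls. Hence $d(x_j,q_k)\to0$ and $\|X_j\|\to\infty$, uniformly over the bundle of iteration $k$. With the weights of that iteration, put $a_k=t\sum_j\lambda_j\|X_j\|$. This number is positive because $\Phi_k>0$. Since $\|w\|\le2s$, (3.1) gives

$$v_k=-t\sum_j\lambda_jP_{q_k\leftarrow x_j}X_j+o(a_k),\qquad\|v_k\|\le2a_k,\qquad\|v_k\|^2=o(a_k). \tag{5.2}$$

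*Step 1: the trial points converge.* Lemma 5.3 with $e=\theta X_j/\|X_j\|$ and the subgradient inequality give

$$\langle X_j,W(x_j)\rangle+\theta\|X_j\|\le\sup_{B_0}f-\inf_Kf<\infty.$$

The field $W$ is uniformly continuous on $K$, so (5.2) implies $\langle v_k,W(q_k)\rangle\ge\theta a_k/2$. In particular, $\|W(q_k)\|\ge\theta/4\ge r$.

Apply (G1) to the point at distance $r$ from $q_k$ on the geodesic to $p^0$. The bound $\sqrt{r^2+\tau}\le r+\tau/(2r)$ and the triangle inequality give

$$d(p^0,q_{k+1})\le d(p^0,q_k)-\frac{\langle v_k,W(q_k)\rangle}{\|W(q_k)\|}+\frac{\|v_k\|^2}r\le d(p^0,q_k)-\beta a_k$$

with a constant $\beta>0$. Thus $A_k:=\sum_{i\ge k}a_i$ is finite, $q_k$ converges to some $x\in\bar C$, and

$$\beta A_k\le d(q_k,x)\le3A_k.$$

Along a subsequence, $A_k^{-1}\log_xq_k$ therefore converges to a vector $e\ne0$.

*Step 2: $e$ is an outer normal.* Fix $z\in C$ with $d(z,x)$ smaller than $r$ and smaller than the injectivity radius at $x$. Then $q\mapsto\log_qz$ is continuous near $x$, and

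$$\langle X_j,\log_{x_j}z\rangle\le f(z)-\inf_Kf.$$

By (5.2), $\langle v_k,\log_{q_k}z\rangle\ge-o(a_k)$. Hence (G1) gives $d^2(z,q_{k+1})\le d^2(z,q_k)+o(a_k)$. Summing from $k$ to infinity, we obtain

$$d^2(z,x)\le d^2(z,q_k)+o(A_k)=d^2(z,x)-2\langle\log_xz,\log_xq_k\rangle+o(A_k).$$

Dividing by $A_k$ and passing to the limit along the subsequence gives $\langle\log_xz,e\rangle\le0$.

This holds for every $z\in C$ near $x$, and so for $z=q_k$ with $k$ large. Dividing by $A_k$ once more, we find $\|e\|^2\le0$, a contradiction. ∎

The next lemma shows that only a few serious steps in each phase can move away from a good point.

**Lemma 5.5.** *Let $z\in C$ and $r>0$. Suppose that phase $i_0$ starts at $p$, and put $E_0=\max\{d(z,p),r\}$. Assume that*

- *$r$ is regular at every serious iterate in $\bar B(z,2E_0)$;*
- *$\sum_{i\ge i_0}s_i^2\le mr^2/4$;*
- *all serious iterates from $p$ on have value at least $f(z)$.*

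*Then the serious iterates from $p$ on stay in $\bar B(z,2E_0)$, up to and including the one that triggers the next restart, if there is one.*

*Proof.* Note that $s_i\le r$ for $i\ge i_0$. Consider one of these iterates, and suppose inductively that its predecessors from $p$ on lie in the ball. Then Lemma 5.2 applies to all cycles that lead to it.

A serious step of phase $i$ from a point $p'$ can increase $E$ only if $f(p')-f(z)<2\Gamma_iE_0/r$. Each serious step lowers the objective by at least $m\Gamma_i$ and leaves it at least $f(z)$. So phase $i$ contains at most $2E_0/(mr)$ such steps. The total increase of $E$ is at most

$$\sum_{i\ge i_0}\frac{2E_0}{mr}\cdot\frac{2s_i^2}r\le E_0.\qquad∎$$

We can now prove the main result.

**Theorem 5.6.** *Let Assumption 3.1 hold. Run Algorithm 2 with $D<\infty$, $\sum_is_i^2<\infty$ and $\Gamma_i/s_i\to0$.*

1. *Every cycle and every phase is finite, and $\liminf_\nu f(p^\nu)=f_*$.*
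2. *If $S\neq\emptyset$, there are finitely many restarts, $f(p^\nu)\to f_*$, and the whole sequence $(p^\nu)$ converges to a point of $S$.*

*Statement 2 also holds for $D=\infty$ if the initial sublevel set is bounded, or if some radius is regular on all of $U$.*

*Proof.* Cycles are finite by Lemma 5.4. During a phase, $p$ stays in a bounded set and each serious step lowers $f$ by a fixed amount. Hence phases are finite.

Assume for now that

$$\text{some }z\in C\text{ satisfies }f(z)\le f(p^\nu)\text{ for all large }\nu. \tag{5.3}$$

*There are finitely many restarts.* Put $d_0=d(z,p^0)$, and let $r\le1$ be regular on $U\cap\bar B(z,2d_0+2)$. Suppose there are infinitely many restarts. After a sufficiently late one, $D\ge3d_0+2$ and Lemma 5.5 applies with $p=p^0$. The subsequent iterates then stay within $3d_0+2$ of $p^0$, so no further restart occurs. This is a contradiction. Consequently, $(p^\nu)$ is bounded and $(f(p^\nu))$ is eventually non-increasing.

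*The values converge to $f_*$.* Some radius is regular at all serious iterates, and $s_i$ is eventually smaller than this radius. Every late phase ends with a failure. By Lemma 5.2, its last point $p$ satisfies

$$f(p)-f(y)<\max\{\Gamma_i,\ (\Gamma_i/s_i)\,d(y,p)\}\qquad\text{for every }y\in C.$$

For fixed $y$, the right-hand side tends to zero. Thus $f(p^\nu)\to f_*$.

*The iterates converge.* Let $p^*$ be an accumulation point of the starting points of the phases. By lower semi-continuity, $p^*\in S$. Let $r\le1$ be regular on $U\cap\bar B(p^*,2)$. Some phase $i_0$ after the last restart starts within $r$ of $p^*$ and satisfies $\sum_{i\ge i_0}s_i^2\le mr^2/4$. By Lemma 5.5, all later iterates lie in $\bar B(p^*,2r)$. Since $r$ can be arbitrarily small, $p^\nu\to p^*$.

Condition (5.3) holds if $S\ne\emptyset$, which proves statement 2. It would also hold if $\liminf f(p^\nu)>f_*$, and we would then obtain the contradiction $f(p^\nu)\to f_*$. This proves statement 1.

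Finally, let $D=\infty$ and $S\ne\emptyset$. Phases are finite because $f_*>-\infty$. The iterates are bounded in both of the stated cases; in the second, apply Lemma 5.5 to a minimizer and a late phase. The arguments for the convergence of values and iterates are unchanged. ∎

For example, let $f$ be finite on a Hadamard manifold with curvature at least $-\kappa<0$, and use $\exp$, $\log$ and $P$. By Lemma 3.5, the radius $\sqrt{\rho/\kappa}/10$ is regular everywhere. The method then converges without restarts, even if the sublevel sets are unbounded.

## 6 Complexity of the Method

In this section we assume that $S\ne\emptyset$ and $D=\infty$, that all returned subgradients have norm at most $G$, and that $r$ is regular on $\{p\in U:f(p)\le f(p^0)\}$. The *gap* of $p$ is $f(p)-f_*$.

**Theorem 6.1.** *Let $\varepsilon_0>0$ bound the gap of $p^0$, and put $\varepsilon_i=2^{-i}\varepsilon_0$. Let $R_i>0$ be such that every serious iterate $p$ with gap $\Delta>\varepsilon_i$ satisfies $d(p,S)\le R_i\Delta/\varepsilon_i$. Suppose that*

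$$s_i\le\min\{r,R_i\},\qquad\Gamma_i=\varepsilon_is_i/R_i.$$

*Then phase $i$ ends with gap at most $\varepsilon_i$. It contains at most $2R_i/(ms_i)$ serious steps, and its number of oracle calls is at most*

$$\frac{99}m\cdot\frac{R_i}{s_i}\Big(1+\frac{GR_i}{\varepsilon_i}\Big)^2.$$

*Proof.* Suppose a cycle of phase $i$ fails at a point $p$ with gap $\Delta>\varepsilon_i$. Then $\Gamma_i\le\Delta$ and $\Gamma_i\,d(p,S)/s_i\le\Delta$. This contradicts Lemma 5.2 for a nearest point $z\in S$, which proves the first claim.

Phase $i$ thus starts with gap at most $2\varepsilon_i$. It has at most $2\varepsilon_i/(m\Gamma_i)=2R_i/(ms_i)$ serious steps, and hence at most $3R_i/(ms_i)$ cycles. Apply Lemma 5.1 with $s_i/\Gamma_i=R_i/\varepsilon_i$. ∎

Let $X^0$ be the subgradient returned at $p^0$. We may assume $X^0\neq0$, since otherwise $p^0\in S$.

**Corollary 6.2.** *Let $\Gamma_i=2^{-i}\|X^0\|s_i$, and let $T(\varepsilon)$ be the number of oracle calls needed to reach a gap of at most $\varepsilon$. The implied constants below depend only on $m$.*

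1. *Let $s_i=r$ and $R=\max\{r,\sup_\nu d(p^\nu,S)\}$. Then, for every $\varepsilon>0$,*
$$T(\varepsilon)=O\Big(\frac Rr\cdot\frac{G^2R^2}{\varepsilon^2}\Big).$$
2. *Given $\varepsilon$ and $R_0\ge\max\{r,d(p^0,S)\}$, let $I=\lceil\log_2(2R_0\|X^0\|/\varepsilon)\rceil$ and $s_i=\frac14\sqrt m\,r\,2^{-|i-I|/2}$. Then the same bound holds with $R=2R_0$.*
3. *Let $s_i=\sqrt m\,r/(4(i+1))$ and $R=2\max\{r,d(p^0,S)\}$. Then the same bound holds for every $\varepsilon>0$ with an additional factor $\log(2+GR/\varepsilon)$.*

*In cases 2 and 3, the serious iterates also converge to a minimizer.*

*Proof.* In case 1 we may assume $R<\infty$. In cases 2 and 3 we have $\sum_is_i^2\le mr^2/4$. Lemma 5.5, applied to a minimizer nearest to $p^0$, then shows that the iterates are bounded with $d(p^\nu,S)\le R$. Their convergence follows as in Theorem 5.6.

In all cases, the gap of $p^0$ is at most $\varepsilon_0:=R\|X^0\|\le GR$, and Theorem 6.1 applies with $R_i=R$. If $\varepsilon\ge\varepsilon_0$, there is nothing to prove. Otherwise let $I=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$, so that $\varepsilon/2<\varepsilon_I\le\varepsilon$. Summing over the phases gives

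$$T(\varepsilon)\le\frac{1584}m\cdot\frac{G^2R^2}{\varepsilon^2}\sum_{i=0}^I4^{i-I}\frac R{s_i}.$$

The sum is $O(R/r)$ in cases 1 and 2, and $O((I+1)R/r)$ in case 3. ∎

Consider again a finite objective on a Hadamard manifold with curvature at least $-\kappa<0$, using $\exp$, $\log$ and $P$. Let $R_0\ge d(p^0,S)$. With $\rho=1$ and $r=\min\{R_0,1/(10\sqrt\kappa)\}$, case 2 gives

$$T(\varepsilon)=O\Big((1+\sqrt\kappa\,R_0)\,\frac{G^2R_0^2}{\varepsilon^2}\Big).$$

On hyperbolic spaces of curvature $-\kappa$ and large dimension, every deterministic first-order method needs this many calls in the worst case, up to a constant factor, when $\varepsilon\le2^{-9}GR_0$ [Cr, Theorem 1.1]; see also [Wu]. The bound is therefore optimal.

**Corollary 6.3.** *Suppose that $f(p)-f_*\ge\mu\,d(p,S)^\alpha$ on the initial sublevel set, with $\mu>0$ and $\alpha\ge1$. In Theorem 6.1, choose $R_i=(\varepsilon_i/\mu)^{1/\alpha}$ and $s_i=\min\{r,R_i\}$. Then, for $\varepsilon\le\varepsilon_0/2$,*

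$$T(\varepsilon)\le T_0+\begin{cases}O\big((1+G/\mu)^2\log(\varepsilon_0/\varepsilon)\big),&\alpha=1,\\[2pt] O\big(G^2\mu^{-2/\alpha}\,\varepsilon^{-(2-2/\alpha)}\big),&\alpha>1.\end{cases}$$

*Here $T_0$ is independent of $\varepsilon$, and the implied constants depend only on $m$ and $\alpha$. Moreover, $\sum_\nu d(p^\nu,p^{\nu+1})<\infty$, and $(p^\nu)$ converges to a minimizer.*

*Proof.* An iterate with gap $\Delta>\varepsilon_i$ satisfies

$$d(p,S)\le R_i(\Delta/\varepsilon_i)^{1/\alpha}\le R_i\Delta/\varepsilon_i,$$

so Theorem 6.1 applies. Only finitely many phases have $R_i>r$. If $\alpha>1$, only finitely many have $GR_i/\varepsilon_i<1$. Let $T_0$ be the total cost of these phases.

In the other phases, $s_i=R_i$ and $GR_i/\varepsilon_i=G\mu^{-1/\alpha}\varepsilon_i^{1/\alpha-1}$. Summing their costs up to $i=\lceil\log_2(\varepsilon_0/\varepsilon)\rceil$ gives the bound.

A serious step of phase $i$ has length at most $2s_i$. The steps of that phase therefore have total length at most $4R_i/m$, which is summable in $i$. The limit is a minimizer by lower semi-continuity. ∎

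These orders in $\varepsilon$ are optimal already in Euclidean space; see [DG, DGM]. Curvature affects only $T_0$, and the parameters do not involve the current gap.

## 7 Examples

The following examples show that Theorem 5.6 is false for the unmodified RCBM. We use the notation of [BHJ, Section 4].

### 7.1 An Infinite Null Step

On the hyperbolic plane, let $f=d(\cdot,o)$ on $\bar B(o,2)$ and $f=+\infty$ elsewhere. Let the oracle return unit subgradients. The curvature constant of the RCBM is $\varrho=4\coth4-1>3$.

Start at distance $1/4$ from $o$. Then $\xi^{(0)}=-1$, and the first trial point has value $3/4$, so the step is null. The backtracking loop continues as long as

$$-mt\ge\langle PX,\,t\,d^{(0)}\rangle-e-\varrho t,$$

where $PX$ is the transported subgradient from the trial point and $e\ge0$ is its linearization error. The right-hand side is at most $(1-\varrho)t<-2t$ for every $t\in(0,1]$. Hence the loop never ends, although hypotheses 1–3 hold.

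### 7.2 Convergence to a Non-Optimal Boundary Point

On $\mathbb R^2$, let $f(x,y)=\max\{x+y,-10\}$ for $y\ge0$ and $f=+\infty$ elsewhere. The minimum $-10$ is attained at interior points.

Start at $(0,1)$. All trial points lie on the segment from $(0,1)$ to $(-1,0)$, every search direction is $-(1,1)$, and every step is serious. With backtracking factor $\beta$, each step multiplies $y$ by at most $1-\beta$. The iterates converge to $(-1,0)$, where $f=-1$. Thus hypothesis 4 cannot be dropped for the RCBM.

## 8 Conclusion

Solving the bundle subproblem at the latest trial point, with a quadratic aggregate, reduces the role of curvature to a local length scale. The resulting method converges whenever a minimizer exists, and it needs no knowledge of that scale to do so. When the scale is known and the subgradients are bounded, it attains optimal complexity bounds. We have not tested the method numerically, and the practical choice of $\rho$, $N$ and the radii remains to be studied.

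## Appendix A: Hessian Bound

Suppose that the injectivity radius at $z$ is at least $\delta$, that the curvature on $B(z,\delta)$ lies in $[-\kappa,\kappa]$, and that $\tau^2:=\kappa\delta^2\le\rho\le1$. By Hessian comparison [Le, Chapter 11], the eigenvalues of the Hessian of $\frac12d^2(z,\cdot)$ on this ball lie in

$$[\tau\cot\tau,\ \tau\coth\tau]\subseteq[1-\rho/2,\ 1+\rho/2].$$

The gradient of this function at $x$ is $-\log_xz$. As in [AOBL, BHJ], we use the Hessian bound along a minimal geodesic from $x$ to $y$ inside the ball. Integration gives

$$\big|\,d^2(z,y)-d^2(z,x)+2\langle\log_xz,\log_xy\rangle-d^2(x,y)\,\big|\le\tfrac12d^2(x,y), \tag{A.1}$$

$$\|P_{y\leftarrow x}(\log_xz-\log_xy)-\log_yz\|\le\tfrac\rho2\,d(x,y). \tag{A.2}$$

*Proof of Lemma 3.5.* Take $z,q,x,v,u$ as in Definition 3.4. Let $y=\exp_qv$, and let $y^*$ be as in (3.1). The points $p,q,x,y,y^*$ lie in $\bar B(p,4r)$. The minimal geodesics between them are unique and stay in $\bar B(z,9r)$. Thus (A.1) and (A.2) apply with $\delta=10r$. Note that $\|u\|\le3r$.

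*(G1).* By (A.1) along the geodesic from $y^*$ to $y$, and by (2.1), we have $d(z,y^*)\le d(z,y)\le4r$. Since $cr\le1/20$,

$$d^2(z,\mathcal R_qv)\le d^2(z,y)+(8cr+c^2r^2)\|v\|^2\le d^2(z,y)+\tfrac12\|v\|^2.$$

By (A.1) along the geodesic from $q$ to $y$, we also have $d^2(z,y)\le\|u-v\|^2+\frac12\|v\|^2$.

*(G2).* By (A.1),

$$d^2(z,p)\ge\|u\|^2-2\langle u,\log_qp\rangle+\tfrac12d^2(q,p).$$

Replacing $\log_qp$ by $\mathcal L_qp$ changes the right-hand side by at most $6cr\,d^2(q,p)\le\frac12d^2(q,p)$.

*(G3).* By (A.2), the inequality holds with $\log$, $P$ and $\rho/2$ in place of $\mathcal L$, $\mathcal T$ and $\rho$. Passing to $\mathcal L$ and $\mathcal T$ costs at most

$$c\,\big(d(x,q)+\|u\|\big)\|X\|\,d(x,q)\le7cr\,\|X\|\,d(x,q)\le\tfrac\rho2\|X\|\,d(x,q).$$

The last assertion of the lemma follows because, on compact sets, the curvature is bounded and the injectivity radius is bounded away from zero. ∎

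## Appendix B: Feasible Steps from a Membership Test

We use the following Euclidean result, which follows by applying optimization from weak membership [GLS, Section 4.3] to a truncated epigraph.

> Let $\psi$ be convex and $1$-Lipschitz on a ball of radius at most $1$ in $\mathbb R^k$, with values available to any requested precision. Then an $\eta$-minimizer can be found deterministically, with a number of evaluations, operations and requested digits polynomial in $k$ and $\log(2+1/\eta)$.

We reduce the projection onto $\bar C$ to such a problem. A height function computed by bisection is also used, in Euclidean space, in [LSV].

*Proof of Proposition 3.3.* Put $\sigma=\|v\|$ and $y=\exp_qv$. If $y\in U$, return $y$. Otherwise, if $\sigma>1/3$, return $q$. In the remaining case, run the procedure below with the polynomial budget given by the quoted result. Return $q$ if a step is undefined, if the budget is exceeded, or if the output is not in $U$.

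This always gives a point of $U$ at the stated cost. It remains to verify (3.1) when $q$ lies in a bounded set $K$, $y\notin U$, and $\sigma$ is small. All constants below may depend on $K$, but the procedure does not use them.

*Step 1: the boundary is a Lipschitz graph.* Since $y\notin B_0$ and $\sigma$ is small, $\|W(q)\|\ge a/2$. Choose orthonormal coordinates $(\xi,\tau)\in\mathbb R^{n-1}\times\mathbb R$ on $T_q\mathcal M$ whose last axis points along $W(q)$, and write $v=(v',v_n)$. We claim that there are $r_1,\Lambda>0$ such that, for $\|x\|,\|x'\|<r_1$,

$$\exp_qx\in\bar C,\quad x'-x=(\xi,\tau),\quad\tau>\Lambda\|\xi\|\quad\Longrightarrow\quad\exp_qx'\in U. \tag{B.1}$$

First let $b=\exp_qx$ lie in $C$, and put $b'=\exp_qx'$. By uniform continuity of $W$, the angle between $\log_bb'$ and $W(b)$ is as small as we wish once $r_1$ and $1/\Lambda$ are small. Also $d(b,b')\le\|W(b)\|$ for small $r_1$. By Lemma 5.3, $b'$ then lies on a minimal geodesic from $b$ to a point of $B_0$, so $b'\in C$. The condition $\tau>\Lambda\|\xi\|$ is open in $(x,x')$. The conclusion therefore extends to $b\in\bar C$ and improves to $b'\in U$.

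Apply (B.1) once with $x=0$ and once with $x'=v$. For $\|\xi\|\le3\sigma$ and $|\tau|<r_1/2$, the point $\exp_q(\xi,\tau)$ lies in $U$ if $\tau>3\Lambda\sigma$, and outside $\bar C$ if $\tau<-(4\Lambda+1)\sigma$.

By (B.1) again, there is a threshold $h(\xi)=O(\sigma)$ such that this point lies in $U$ for $\tau>h(\xi)$ and outside $\bar C$ for $\tau<h(\xi)$. Moreover, $h$ is $\Lambda$-Lipschitz. Bisection on $[-\sqrt\sigma,\sqrt\sigma]$ evaluates $h$ with one membership test per binary digit.

*Step 2: the projection problem is convex.* For $\|\xi\|\le3\sigma$, define

$$\psi(\xi)=\|\xi-v'\|^2+\chi(\xi)^2,\qquad\chi=(h-v_n)_+.$$

This is the squared Euclidean distance from $v$ to the ray $\{(\xi,\tau):\tau\ge h(\xi)\}$.

The geodesic midpoint of the two points $\exp_q(\xi_i,h(\xi_i))$, $i=1,2$, lies in $\bar C$. The Christoffel symbols are uniformly bounded in these charts, so its coordinates differ from the Euclidean midpoint by $O(\|\xi_1-\xi_2\|^2)$. With $\bar\xi=(\xi_1+\xi_2)/2$, (B.1) gives

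$$h(\bar\xi)\le\tfrac12\big(h(\xi_1)+h(\xi_2)\big)+O(\|\xi_1-\xi_2\|^2).$$

The same inequality holds for $\chi$. Since $0\le\chi=O(\sigma)$, squaring yields

$$\chi(\bar\xi)^2\le\tfrac12\big(\chi(\xi_1)^2+\chi(\xi_2)^2\big)+O(\sigma\|\xi_1-\xi_2\|^2).$$

At $\bar\xi$, the term $\|\xi-v'\|^2$ lies below the average of its endpoint values by $\frac14\|\xi_1-\xi_2\|^2$. For small $\sigma$, the continuous function $\psi$ is thus midpoint convex, and hence convex. Its Lipschitz constant is $O(\sigma)$, which is at most $1$ for small $\sigma$.

*Step 3: the procedure and its error.* Compute $\hat\xi$ with $\psi(\hat\xi)\le\min\psi+\sigma^4$. Then compute $\hat\tau$ with

$$0<\hat\tau-\max\{h(\hat\xi),v_n\}\le\sigma^3,$$

and return $\hat y=\exp_q(\hat\xi,\hat\tau)\in U$. By construction, $\|(\hat\xi,\hat\tau)-v\|^2\le\min\psi+O(\sigma^4)$.

Let $y^*$ be a point of $\bar C$ nearest to $y$. Its coordinate vector has norm at most $2\sigma$ and lies on one of the rays above. Its squared Euclidean distance from $v$ is therefore at least $\min\psi$. On a ball of radius $O(\sigma)$, the metric in normal coordinates is the identity up to $O(\sigma^2)$. Hence

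$$d^2(y,\hat y)\le d^2(y,y^*)+O(\sigma^4).$$

On the other hand, (A.1) with $y$ in the role of $z$, together with (2.1), gives

$$d^2(y,\hat y)\ge d^2(y,y^*)+\tfrac12d^2(y^*,\hat y).$$

Thus $d(\hat y,y^*)=O(\sigma^2)$, as required. ∎
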